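# Minimax stability estimation of Markov controlled processes with unobservable disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a discounted Markov controlled process with known Lipschitz dynamics and bounded Lipschitz reward. Its disturbances cannot be observed. They consist of a component of known distribution and a component in $[0,1]^k$ whose unknown distribution gives mass at most $M\ell^{k-c}$ to cubes of side $\ell$. The controller observes $n$ transitions from state-action pairs of its choice. For $k\ge4$, we prove that the minimax stability index, in the worst case over such processes, is $n^{-\gamma+o(1)}$. Here $1/\gamma=k+2+2k/(2-c)$ if $c<2$, and $\gamma=0$ if $c\ge2$. In particular, the power rate available for observable disturbances can be lost entirely.

**Keywords:** stability index, unobservable disturbances, minimax rate, Frostman condition

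**MSC 2020:** 90C40, 93E20, 93E35, 62C20

## 1 Introduction

A controller often knows the equations of a system but not the distribution of the noise that drives it. The usual remedy is to estimate this distribution and apply the policy that is optimal for the estimate. The reward lost in this way is called the stability index.

The nonparametric theory of this procedure, and of the related adaptive policies, usually assumes that the disturbances themselves are observed (see, e.g., [1–3]). Under that assumption and Lipschitz conditions, Gordienko and Ruiz de Chávez [4] bounded the expected stability index by a multiple of $n^{-1/k}\log n$, where $n$ is the sample size and $k\ge3$ is the dimension of the noise. Their bound does not depend on the state and action spaces. Faster rates under further regularity are given in [5].

Remark 3.1 of [4] points out that the disturbances are more often hidden, so that indirect methods are needed. When only states are seen, the noise distribution need not be identifiable. But the controller needs only its effect on the transitions, and transitions are observed. One may therefore hope that some power rate, depending only on $k$, survives.

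In this article, we show that it does not, and we find the exact exponent for $k\ge4$. We work under Lipschitz conditions of the kind used in [4]. We allow a second noise component of known distribution, and we let the controller choose the state-action pairs to be sampled. The answer depends on how concentrated the unknown distribution may be, as measured by a codimension $c\in[0,k]$. The exponent is $1/(2k+2)$ for bounded densities and $1/(3k+2)$ in codimension one. It is zero from codimension two on. If no known component is allowed, codimension two remains the exact threshold for power rates when $k\ge5$.

The closest earlier result is that of Wan, Sinclair, Shah and Wainwright [6], who found the minimax regret for hidden disturbances with finitely many values. Discretization does not reduce our problem to theirs. Cells of side $h$ give a linear model of dimension $h^{-k}$ with error of order $h$, and such errors can be amplified by the square root of the dimension [7,8]. The examples in [7,8] use unrestricted error terms. Here the error must itself be produced by the noise at finer scales, which is the main difficulty in the lower bound. A dual problem, with an unknown integrand and transport plans as actions, is studied in [9].

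Our upper bound combines the stability inequality of [4] with known tools: regression on value functions [10], greedy design [11] and strong regularization [12]. The lower bound rests on a construction over finite fields, Lemma 3.1. Its use of subfields of distinct prime degrees goes back to Tamo, Ye and Barg [13]. Related phenomena in Banach spaces were found by Davie [14] and Bourgain [15].

## 2 Setting of the problem

Let the controlled process be

$$X_t=F(X_{t-1},a_t,\zeta_t,\eta_t),\qquad t=1,2,\dots. \tag{2.1}$$

The state space $(\mathfrak X,d)$ is a complete separable metric space, and the action set $A$ is a compact metric space. The disturbances form two independent i.i.d. sequences:

- $\zeta_t\in[0,1]^k$ has an *unknown* distribution $\nu$;
- $\eta_t$ takes values in a complete separable metric space and has a *known* distribution (it may be constant).

We write $|\cdot|$ for the maximum norm of $\mathbb R^k$ and $\nu\varphi$ for $\int\varphi\,d\nu$. All cubes are parallel to the axes.

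For a one-step reward $r$ and a discount factor $\alpha\in(0,1)$, put

$$V(x,\pi)=\mathbb E_x^\pi\sum_{t\ge1}\alpha^{t-1}r(X_{t-1},a_t),\qquad V_*(x)=\sup_\pi V(x,\pi).$$

The functions $F$ and $r$ are known.

**Assumption 1.** The functions $F$ and $r$ are continuous, and $|r|\le b$. There are constants $L_0,L_1,L$ with $\alpha L_1<1$ such that, for all values of the arguments,

$$|r(x,a)-r(x',a)|\le L_0\,d(x,x'),$$

$$d\big(F(x,a,y,s),F(x',a,y',s)\big)\le L_1\,d(x,x')+L|y-y'|.$$

An *experiment* consists of choosing a pair $(x,a)$ and observing $F(x,a,\zeta,\eta)$ for a fresh disturbance, which stays hidden. An *$n$-step procedure* performs $n$ experiments and returns a stationary policy $\hat f$. Its choices may depend measurably on earlier outcomes and on independent randomization. Its *stability index* is

$$\Delta(x)=V_*(x)-V(x,\hat f),\qquad x\in\mathfrak X. \tag{2.2}$$

Fix $M>1$. For $c\in[0,k]$, let $\mathcal N_c$ be the set of distributions on $[0,1]^k$ satisfying the Frostman condition

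$$\nu(D)\le M\ell^{\,k-c}\quad\text{for every cube $D$ of side }\ell\le1. \tag{2.3}$$

These classes increase with $c$. The class $\mathcal N_0$ consists of the distributions with density at most $M$, and $\mathcal N_k$ contains all distributions. If $c$ is an integer and some $k-c$ coordinates of $\zeta$ have a joint density at most $M$, then $\nu\in\mathcal N_c$.

Let $\Phi$ be the set of all functions

$$\varphi(y)=\mathbb E\,u\big(F(x,a,y,\eta)\big),\qquad y\in[0,1]^k, \tag{2.4}$$

where $x\in\mathfrak X$, $a\in A$, and $u:\mathfrak X\to[-1,1]$ is 1-Lipschitz. Every $\varphi\in\Phi$ is $L$-Lipschitz and bounded by 1. Applying $u$ to the outcome of the experiment $(x,a)$ gives an unbiased estimate of $\nu\varphi$ with values in $[-1,1]$. We call this *measuring* $\varphi$.

The following statement is essentially contained in the proof of Theorem 2 of [4]. We recall the argument.

**Proposition 2.1.** *Under Assumption 1, every distribution $\tilde\nu$ used in place of $\nu$ admits a stationary optimal policy $\tilde f_*$. For $\hat f=\tilde f_*$,*

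$$\sup_x\Delta(x)\le\frac{2\alpha}{(1-\alpha)^2}\max\Big\{\frac b{1-\alpha},\frac{L_0}{1-\alpha L_1}\Big\}\sup_{\varphi\in\Phi}|\nu\varphi-\tilde\nu\varphi|. \tag{2.5}$$

**Proof.** The optimality equation and the existence of a measurable maximizer are standard for bounded continuous data and compact $A$ [16]. The Bellman operator preserves the Lipschitz constant $L_0/(1-\alpha L_1)$. So $V_*$ has this constant, and $\|V_*\|_\infty\le b/(1-\alpha)$.

Let $\delta$ be the supremum over $(x,a)$ of the absolute change in $\mathbb EV_*(F(x,a,\zeta,\eta))$ when $\nu$ is replaced by $\tilde\nu$. By contraction, the two value functions differ by at most $\alpha\delta/(1-\alpha)$. The same bound then holds for the expressions maximized in the two optimality equations. Hence $\tilde f_*$ falls short of the true maximum by at most $2\alpha\delta/(1-\alpha)$ at each step. Summing with discount, and normalizing $V_*$ to serve as $u$ in (2.4), gives (2.5). □

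## 3 The results

Define

$$\gamma=\frac{2-c}{(k+2)(2-c)+2k}\quad\text{for }c\le2,\qquad \gamma=0\quad\text{for }c>2. \tag{3.1}$$

**Theorem 1.** *Let Assumption 1 hold, and let $k\ge1$, $0\le c\le k$ and $n\ge2$. There is an $n$-step procedure such that*

$$\sup_{\nu\in\mathcal N_c}\mathbb E\sup_x\Delta(x)\le\begin{cases}Cn^{-\gamma}\log n,&c<2,\\ C(\log n)^{-1/k},&c\ge2.\end{cases} \tag{3.2}$$

*Its experiments are fixed in advance, and it returns a policy optimal for an estimate $\tilde\nu$. The constant $C$ depends only on $k,c,M,\alpha,b,L_0,L_1,L$.*

**Proof.** We write $C$ for various constants of this kind. By the Kolmogorov–Tikhomirov bound for bounded Lipschitz functions on a cube [17], for each $\varepsilon>0$ there is an $\varepsilon$-net $\Phi_0\subset\Phi$ in the uniform norm with $\log|\Phi_0|\le C\varepsilon^{-k}$.

Suppose that we have estimates $\hat e(\varphi)$ for $\varphi\in\Phi_0$. From a fixed countable weakly dense subset of $\mathcal N_c$, select the first $\tilde\nu$ that minimizes $\max_{\Phi_0}|\tilde\nu\varphi-\hat e(\varphi)|$ to within $\varepsilon$. Then (2.5) gives

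$$\sup_x\Delta(x)\le C\Big(\varepsilon+\max_{\varphi\in\Phi_0}|\hat e(\varphi)-\nu\varphi|\Big). \tag{3.3}$$

For $c\ge2$, take $\varepsilon=C(\log n)^{-1/k}$ such that $|\Phi_0|\le\sqrt n$. Measure each element of $\Phi_0$ exactly $\lfloor\sqrt n\rfloor$ times and average. By Hoeffding's inequality, the expected maximum in (3.3) is at most $Cn^{-1/4}\sqrt{\log n}$. This proves the second line of (3.2).

From now on, let $c<2$, $\varepsilon=n^{-\gamma}$ and $\lambda=\varepsilon^{-k}$.

*Step 1: a linear representation.* Let $E_j$ denote averaging over the dyadic cubes of side $2^{-j}$. Thus $E_j\nu$ is a piecewise constant probability density. By (2.3),

$$\|E_j\nu\|_2^2\le\|E_j\nu\|_\infty\le M2^{jc}.$$

Also $\|\varphi-E_j\varphi\|_\infty\le L2^{-j}$ for $\varphi\in\Phi$. Put $E_{-1}=0$ and $J=\lceil\log_2n\rceil$, and define

$$w_\varphi=\sum_{j=0}^J2^{jc/2}(E_j-E_{j-1})\varphi,\qquad \vartheta=\sum_{j=0}^J2^{-jc/2}(E_j-E_{j-1})\nu.$$

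These are vectors of the Euclidean space $E_JL^2$. Different levels are orthogonal, so $\langle w_\varphi,\vartheta\rangle=\nu(E_J\varphi)$ and

$$|\nu\varphi-\langle w_\varphi,\vartheta\rangle|\le\frac Ln,\quad \|\vartheta\|^2\le M(J+1),\quad \|w_\varphi\|\le C,\quad \|w_\varphi-E_jw_\varphi\|^2\le C2^{-j(2-c)}. \tag{3.4}$$

The last two bounds use $c<2$.

*Step 2: the experiments.* Start with $\Sigma_0=\lambda\,\mathrm{Id}$. For $t=1,\dots,n$, choose $\varphi_t\in\Phi_0$ maximizing $\langle w_\varphi,\Sigma_{t-1}^{-1}w_\varphi\rangle$. Put $w_t=w_{\varphi_t}$ and $\Sigma_t=\Sigma_{t-1}+w_tw_t^{\top}$. Measure $\varphi_t$ and call the result $Y_t$. The choices are deterministic, so the $Y_t$ are independent.

Let $v=\max_{\Phi_0}\langle w_\varphi,\Sigma_n^{-1}w_\varphi\rangle$. Since $\Sigma_t$ increases,

$$\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=1+\langle w_t,\Sigma_{t-1}^{-1}w_t\rangle\ge1+v.$$

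Let $j$ be the least integer with $2^{-j(2-c)}\le\varepsilon^2$. Then $j\le J$, and (3.1) gives

$$2^{jk}\le2^k\varepsilon^{-2k/(2-c)}=2^kn\varepsilon^{k+2}.$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Apply this to $E_jL^2$ and its orthogonal complement. Using (3.4), we get

$$n\log(1+v)\le\log\det(\Sigma_n/\lambda)\le2^{jk}\log(1+Cn)+Cn\varepsilon^2/\lambda\le Cn\varepsilon^{k+2}\log n.$$

Since $v\le C$, it follows that

$$\lambda v\le C\varepsilon^2\log n. \tag{3.5}$$

*Step 3: the estimates.* For $\varphi\in\Phi_0$, put $\beta_t=\langle w_\varphi,\Sigma_n^{-1}w_t\rangle$ and $\hat e(\varphi)=\sum_t\beta_tY_t$. Then

$$\sum_t\beta_t^2\le v,\qquad \sum_t\beta_tw_t=w_\varphi-\lambda\Sigma_n^{-1}w_\varphi.$$

By (3.4) and (3.5),

$$|\mathbb E\hat e(\varphi)-\nu\varphi|\le\sqrt{\lambda v}\,\|\vartheta\|+(1+\sqrt{nv})L/n\le C\varepsilon\log n.$$

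By Hoeffding's lemma and the sub-Gaussian maximal inequality,

$$\mathbb E\max_{\Phi_0}|\hat e(\varphi)-\mathbb E\hat e(\varphi)|\le\sqrt{2v\log(2|\Phi_0|)}\le C\sqrt{\lambda v}\le C\varepsilon\sqrt{\log n}.$$

Substituting these bounds in (3.3) completes the proof. □

The restriction $c<2$ came from the use of a Euclidean norm, and might appear to be a defect of the method. Our main result shows that both this restriction and the exponent (3.1) belong to the problem.

**Theorem 2.** *Let $k\ge4$, $0\le c\le k$ and $M>1$. There is a process satisfying Assumption 1, with $\mathfrak X=[0,1]$, a countable compact $A$, $r(x,a)=x$, and $\eta$ uniform on $[0,1]$, for which the following holds. For some sequence $\delta_n\to0$, all large $n$, every $n$-step procedure and every $x\in\mathfrak X$,*

$$\sup_{\nu\in\mathcal N_c}\mathbb E\,\Delta(x)\ge\alpha\,n^{-\gamma-\delta_n}. \tag{3.6}$$

The idea is to hide one good choice among many, so that trying a wrong one reveals almost nothing. The coarse structure of $\nu$ makes the good choice profitable, but it also leaks information through the wrong choices. We cancel this leak at a finer scale, cancel the remaining leak at a still finer scale, and so on. The next lemma supplies the corrections.

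Let $\Gamma$ be a finite abelian group. We say that $g:\Gamma\to\mathbb R$ has *type $(B,R,I)$* if

$$g=\frac1R\sum_{\omega=1}^Rg^\omega,$$

where $|g^\omega|\le B$ and each $g^\omega$ is constant on the cosets of a subgroup $\Gamma^\omega$ of index at most $I$.

Types multiply coordinatewise under products of functions. A sum of $m$ functions of type $(B,R,I)$ has type $(mB,mR,I)$. Repeating terms replaces $R$ by any multiple of $R$.

**Lemma 3.1.** *Let $k\ge4$. For each large integer $H$, there are a number $\Theta\ge2$, a finite abelian group $\Gamma$ with $|\Gamma|\ge H^k$, and functions $g_1,\dots,g_E$ on $\Gamma$, such that:*

*(a) $E\le\Theta$, and $\Theta=H^{o(1)}$ as $H\to\infty$;*

*(b) each $g_e$ has type $(\Theta/H_e,\,R_e,\,\Theta H_e^2)$, where $1\le H_e\le H$ and $H_e^{k-2}\le R_e\le\Theta H_e^{k-2}$;*

*(c) the sum $W=\sum_eg_e$ satisfies $|W(z)-\mathbf 1\{z=0\}|\le H^{-k/2}$ for all $z\in\Gamma$.*

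**Proof.** *Step 1: the field.* Let $p_1<p_2<\cdots$ be the primes. Let $m$ be the largest integer with $P=p_1\cdots p_m\le\sqrt{\log_2H}$. Define $Q$ by taking $\log_2Q$ to be the least multiple of $P$ that is at least $(k/m)\log_2H$. Since $m\to\infty$,

$$Q^m\ge H^k,\qquad Q=H^{o(1)},\qquad m=H^{o(1)}.$$

Let $K$ be the field with $Q$ elements, and let $\Gamma=K^m$. For each $l\le m$, the field $K$ contains $\mathbb F_{2^{p_l}}$. Choose $t_l\in\mathbb F_{2^{p_l}}\setminus\mathbb F_2$, and define the automorphism $\sigma_l(w)=w^{2^{P/p_l}}$.

If $l'\ne l$, then $p_l$ divides $P/p_{l'}$, so $\sigma_{l'}(t_l)=t_l$. Since $p_l$ and $P/p_l$ are coprime, $\sigma_l(t_l)\ne t_l$. The characteristic is 2, so $\kappa_l=\sigma_l(t_l)+t_l\ne0$.

For $z\in\Gamma$ and $w\in K$, put $T_z(w)=\sum_lz_l\sigma_l(w)$. This expression is additive in $z$ and in $w$, and

$$T_z(t_lw)=t_lT_z(w)+\kappa_lz_l\sigma_l(w). \tag{3.7}$$

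Fix a nontrivial additive character $\chi:K\to\{-1,1\}$, and define

$$\Psi(z)=\mathbb E\,\chi\big(v_1T_z(w_1)+v_2T_z(w_2)\big), \tag{3.8}$$

where $v_1,v_2,w_1,w_2$ are independent and uniform on $K$. Clearly $\Psi(0)=1$.

*Step 2: a representation of $\Psi$ for each coordinate.* Fix $l$. In (3.8), substitute $v_1=v+t_lv_2$ and $w_2=w+t_lw_1$. The variables $v,w,v_2,w_1$ are again independent and uniform. By (3.7), the two terms $t_lv_2T_z(w_1)$ cancel, and the argument of $\chi$ becomes

$$vT_z(w_1)+v_2\big(T_z(w)+\kappa_lz_l\sigma_l(w_1)\big).$$

Averaging over $v_2$ gives zero unless the coefficient of $v_2$ vanishes. If $z_l\ne0$, this happens for exactly one value of $w_1$, namely

$$w^*=\sigma_l^{-1}\big(T_z(w)/(\kappa_lz_l)\big).$$

Consequently,

$$\Psi(z)\mathbf 1\{z_l\ne0\}=\frac1{Q^2}\sum_{v,w\in K}\frac{\mathbf 1\{z_l\ne0\}}Q\,\chi\big(vT_z(w^*)\big), \tag{3.9}$$

where the summand is read as zero when $z_l=0$.

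For fixed $(v,w)$, the summand depends on $z$ only through $z_l$, the element $T_z(w)$, and the character $\chi(vT_z(\cdot))$ of $K$. Each of these three is a homomorphic image of $z$ in a group of order $Q$. The coordinate $z_l$ is the same in all factors of a power of (3.9). Hence, for every integer $u\ge0$,

$$\Psi^u\,\mathbf 1\{z_l\ne0\}\quad\text{has type}\quad(Q^{-u},\,Q^{2u},\,Q^{2u+1}). \tag{3.10}$$

*Step 3: telescoping.* Write $z^{(l)}=(z_1,\dots,z_l,0,\dots,0)$. Since $z^{(l)}=z^{(l-1)}$ when $z_l=0$,

$$1-\Psi(z)=\sum_{l=1}^m\mathbf 1\{z_l\ne0\}\big[\Psi(z^{(l-1)})-\Psi(z^{(l)})\big].$$

By (3.8), each bracket is an average of $Q^4$ differences of two characters of $\Gamma$. It therefore has type $(2,Q^4,4)$. Together with (3.10), this shows that

$$\Psi^u(1-\Psi)\quad\text{has type}\quad(2mQ^{-u},\,mQ^{2u+4},\,4Q^{2u+1}). \tag{3.11}$$

Let $U$ be the least integer with $Q^U\ge H$. Then $U\le m$ and $Q^U<QH$. We have

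$$\mathbf 1\{z=0\}=1-\sum_{u=0}^{U-1}\Psi^u(1-\Psi)-\Psi^U\mathbf 1\{z\ne0\}. \tag{3.12}$$

*Step 4: the last term.* Decompose according to the first nonzero coordinate:

$$\mathbf 1\{z\ne0\}=\sum_l\mathbf 1\{z_l\ne0\}\,\mathbf 1\{z^{(l-1)}=0\}.$$

The function $\mathbf 1\{z^{(l-1)}=0\}$ is the average of all characters of $\Gamma$ evaluated at $z^{(l-1)}$. So it has type $(1,Q^m,2)$. By (3.10), the function $\Psi^U\mathbf 1\{z\ne0\}$ has type $(m/H,\,R,\,2Q^3H^2)$ for some $R$.

We reduce $R$ by sampling, as in Newman's argument [18]. Draw

$$R'=\lceil2m^2H^{k-2}\log(4Q^m)\rceil$$

of the $R$ terms independently and uniformly, and let $g'$ be their average. By Hoeffding's inequality, at any given $z$ the error exceeds $H^{-k/2}$ with probability at most $1/(2Q^m)$. Some outcome therefore has error at most $H^{-k/2}$ on all of $\Gamma$. This $g'$ has type $(m/H,\,R',\,2Q^3H^2)$.

As the functions $g_e$, take:

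- the constant 1, with $H_e=1$;
- the functions $-\Psi^u(1-\Psi)$ for $0\le u<U$, with $H_e=Q^u$;
- the function $-g'$, with $H_e=H$.

Then (c) follows from (3.12). In (3.11), we have $Q^{2u}\le H_e^{k-2}$ because $k\ge4$. All remaining factors are $H^{o(1)}$, uniformly in $e$. After repeating terms, if necessary, to ensure $R_e\ge H_e^{k-2}$, we obtain (a) and (b). □

**Proof of Theorem 2.** The classes $\mathcal N_c$ increase, and $\gamma=0$ for $c\ge2$. So we may assume $c\le2$.

*Step 1: parameters.* For each large $j$, let $n=2^j$ and put

$$\beta=\frac c{(k+2)(2-c)+2k},\qquad q=\lceil n^\gamma\rceil,\qquad H=\lceil n^\beta\log n\rceil,\qquad\lambda=q^k,\qquad N=H^k.$$

Since $k\beta+(2k+2)\gamma=1$ and $(2-c)\beta=c\gamma$,

$$n\le N\lambda^2q^2,\qquad H^{2-c}q^{-c}\le n^{o(1)}. \tag{3.13}$$

We take $j$ so large that $N\ge64$. Apply Lemma 3.1, and fix a set $Z\subset\Gamma$ with $N$ elements. The set $A_j=Z^\lambda$ will index both actions $a$ and distributions $\nu_\theta$.

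*Step 2: test functions and measures.* Fix a nonzero 1-Lipschitz function $\phi$ on $\mathbb R^k$ that vanishes outside $(0,1)^k$ and has integral zero. Let $\psi$ be the probability density proportional to $\max(\phi,0)$, and let $c_0=\int\phi\psi>0$. For a cube $D=y_D+[0,h]^k$, put

$$\phi_D(y)=h\,\phi\big((y-y_D)/h\big),\qquad\psi_D(y)=h^{-k}\psi\big((y-y_D)/h\big).$$

Thus $\int\phi_D\psi_D=c_0h$.

Inside $[1/(j+1),1/j]^k$, choose $E$ cubes with disjoint interiors and side

$$\rho=\frac1{Ej(j+1)}=n^{-o(1)},$$

one for each function $g_e$. Fix $e$, and denote the type of $g_e$ in Lemma 3.1(b) by $(B,R,I)$.

Divide the $e$th cube into $\lceil(\lambda R)^{1/k}\rceil^k$ equal cubes, called *boxes*. Assign a separate box to each pair $(i,\omega)$ with $i\le\lambda$ and $\omega\le R$. Divide that box into $\lceil I^{1/k}\rceil^k$ equal cubes, called *cells*. Assign a separate cell $D(i,\omega,S)$ to each coset $S$ of $\Gamma^\omega$. The side $h$ of a cell satisfies

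$$\tfrac14\rho(\lambda RI)^{-1/k}\le h\le\rho(\lambda RI)^{-1/k},\qquad\text{so}\qquad h=\frac{n^{o(1)}}{qH_e}, \tag{3.14}$$

uniformly in $e$.

For $a,\theta\in A_j$, define

$$\varphi_a^e=\sum_{i,\omega,S}\frac{g_e^\omega(S-a_i)}B\,\phi_{D(i,\omega,S)},\qquad \psi_\theta^e=\frac B{c_0h\lambda R}\sum_{i,\omega}\psi_{D(i,\omega,\theta_i+\Gamma^\omega)}.$$

Here $g_e^\omega(S-a_i)$ is the constant value of $g_e^\omega$ on the coset $S-a_i$. Put $\varphi_a=\sum_e\varphi_a^e$ and $\psi_\theta=\sum_e\psi_\theta^e$.

The cells have disjoint interiors. So $\varphi_a$ is 1-Lipschitz, has integral zero, and is bounded by $1/(j(j+1))$. Moreover, $\psi_\theta\ge0$ and

$$\int\varphi_a\psi_\theta=\frac1\lambda\sum_{i=1}^\lambda W(\theta_i-a_i). \tag{3.15}$$

*Step 3: the Frostman condition.* The function $\psi_\theta^e$ charges at most one cell in each box, and gives it mass $B/(c_0h\lambda R)$. A cube $D$ of side $\ell\le1$ meets at most $C(1+\ell^k\lambda R\rho^{-k})$ boxes. It receives at most a fraction $C\min(1,\ell/h)^k$ of the mass of each cell. Here $C$ depends only on $k$ and $\phi$. Using (3.14), we get

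$$\int_D\psi_\theta^e\le\frac{CB}{h\rho^k}\big[\ell^k+I\min(h,\ell)^k\big]\le\frac{CB}{h\rho^k}(1+Ih^c)\,\ell^{k-c}.$$

Now $B/(h\rho^k)\le q\,n^{o(1)}$. By (3.13), also

$$Ih^c\le n^{o(1)}H_e^{2-c}q^{-c}\le n^{o(1)}.$$

Summing over $e$, we find a number $\Theta'\ge1$, with $\Theta'=n^{o(1)}$, such that $\int_D\psi_\theta\le q\Theta'\ell^{k-c}$ for all $\theta$ and $D$. Set

$$\varepsilon=\varepsilon_j=\frac{\min(M-1,\,1/10)}{q\Theta'}=n^{-\gamma-o(1)}. \tag{3.16}$$

Then $\varepsilon\int\psi_\theta\le1/10$. The distribution $\nu_\theta$ with density

$$1-\varepsilon\!\int\psi_\theta+\varepsilon\psi_\theta$$

therefore belongs to $\mathcal N_c$.

*Step 4: the process.* Let $A$ be the one-point compactification of the disjoint union of the finite sets $A_j$. Put $\varphi_\infty=0$ for the added point.

For $|\mu|\le1/2$, let $p_\mu(x)=1+\mu(2x-1)$, a probability density on $[0,1]$. Let $\Xi(\mu,\cdot)$ be the inverse of its distribution function $x+\mu(x^2-x)$. Since $p_\mu\ge1/2$,

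$$|\Xi(\mu,s)-\Xi(\mu',s')|\le\tfrac12|\mu-\mu'|+2|s-s'|.$$

Define

$$F(x,a,y,s)=\Xi(\varphi_a(y),s),\qquad r(x,a)=x. \tag{3.17}$$

We have $\|\varphi_a\|_\infty\to0$ as $a\to\infty$, so $F$ is continuous. Assumption 1 holds with $b=L_0=L=1$ and $L_1=0$. The process does not depend on $n$.

Fix $j$ and $\theta\in A_j$. Because $p_\mu$ is affine in $\mu$, the next state under $\nu_\theta$ and action $a$ has density $p_{\mu_\theta(a)}$, where $\mu_\theta(a)=\nu_\theta\varphi_a$. The cubes used for different $j$ have disjoint interiors, so (3.15) gives

$$\mu_\theta(a)=\frac\varepsilon\lambda\sum_{i=1}^\lambda W(\theta_i-a_i)\quad(a\in A_j),\qquad\mu_\theta(a)=0\quad(a\notin A_j). \tag{3.18}$$

The mean of $p_\mu$ is $1/2+\mu/6$, and the transitions do not depend on the current state. Hence, with $\hat a=\hat f(x)$,

$$\Delta(x)\ge\frac\alpha6\big(\mu_\theta(\theta)-\mu_\theta(\hat a)\big).$$

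Let $\kappa$ be the fraction of indices $i$ with $\hat a_i=\theta_i$. If $\hat a\notin A_j$, we count all coordinates as wrong. By Lemma 3.1(c) and $N\ge64$,

$$\mu_\theta(\theta)\ge\tfrac78\varepsilon,\qquad\mu_\theta(\hat a)\le\big(\kappa+\tfrac18\big)\varepsilon. \tag{3.19}$$

*Step 5: the information bound.* We use a standard change of measure (see, e.g., [19]). Consider any $n$-step procedure, and let $\theta$ be uniform on $A_j$.

Fix $i$ and all coordinates of $\theta$ except the $i$th. Let $\mathbb P_z$ be the law of the whole record of the procedure when $\theta_i=z$. Let $\mathbb P_\circ$ be its law when the $i$th summand is deleted from (3.18). The resulting values of $\mu$ are still at most $2\varepsilon\le1/2$ in absolute value.

The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(p_\mu\,\|\,p_{\mu'})\le\int\frac{(p_\mu-p_{\mu'})^2}{p_{\mu'}}\le\frac23(\mu-\mu')^2.$$

For each $a\in A_j$, Lemma 3.1(c) gives

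$$\sum_{z\in Z}W(z-a_i)^2\le(1+N^{-1/2})^2+1\le5.$$

The chain rule for divergence now yields

$$\sum_{z\in Z}\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_z)\le\frac{10\,n\varepsilon^2}{3\lambda^2}.$$

By the inequalities of Pinsker and Jensen, followed by (3.13) and $q\varepsilon\le1/10$,

$$\frac1N\sum_{z\in Z}\mathbb P_z(\hat a_i=z)\le\frac1N+\Big(\frac{5n\varepsilon^2}{3N\lambda^2}\Big)^{1/2}\le\frac1{64}+\frac1{\sqrt{60}}<\frac14.$$

Averaging over the other coordinates and over $i$, we obtain

$$\mathbb E\kappa\le1/4. \tag{3.20}$$

By (3.19) and (3.20), the average of $\mathbb E\Delta(x)$ over $\theta$ is at least $\alpha\varepsilon/12$. In view of (3.16), this proves (3.6) for $n=2^j$. For $2^{j-1}<n\le2^j$, an $n$-step procedure is a special $2^j$-step procedure, so (3.6) holds for all large $n$. □

The known component $\eta$ is not needed for the threshold.

**Corollary 3.1.** *Let $k\ge5$, and consider the processes that satisfy Assumption 1 and have constant $\eta$. If $c<2$, each of them admits procedures with*

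$$\sup_{\nu\in\mathcal N_c}\mathbb E\sup_x\Delta(x)=O(n^{-\delta})$$

*for some $\delta=\delta(k,c)>0$. If $c\ge2$, there is such a process for which this bound is impossible for every $\delta>0$.*

**Proof.** The first assertion follows from Theorem 1. For the second, apply Theorem 2 in dimension $k-1$ with codimension 2, and regard $(\zeta,\eta)$ as one unknown vector in $[0,1]^k$. The function (3.17) is Lipschitz in this vector. Its distribution gives mass at most $M\ell^{k-3}\cdot\ell$ to a cube of side $\ell$, so it satisfies (2.3). □

**Remark 3.1.** An adaptive controller following a single trajectory is a particular procedure. Taking $\hat a=a_{n+1}$ in the proof shows that (3.6) also bounds its expected discounted loss from step $n+1$ onward. Theorem 1, in contrast, uses the freedom to choose the states.

**Remark 3.2.** For $c=0$, Theorem 2 holds for every $k\ge1$. In that case $H=n^{o(1)}$. One can replace Lemma 3.1 by the single function $\mathbf 1\{z=0\}$ on a group of order $H^k$, with $H_e=1$ and $\Theta=H^k=n^{o(1)}$.

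We have not determined the exponent for $k\le3$ and $c>0$. For $k\ge4$ and $c\ge2$, the exponent is zero, but our bounds do not locate the precise rate between $n^{-o(1)}$ and $(\log n)^{-1/k}$.

## 4 Examples

**Example 1.** (*An autoregression with hidden random coefficients.*) Consider a bounded version of the environmental process in [4]:

$$X_t=h_1(\zeta_t)X_{t-1}+h_2(a_t,\zeta_t),\qquad\mathfrak X=[-1,1].$$

Suppose that $h_1$ and $h_2$ are continuous, bounded in absolute value by $1/2$, and Lipschitz in the disturbance uniformly in $a$. Let $r$ be continuous, and Lipschitz in $x$ uniformly in $a$. Then Assumption 1 holds with $L_1=1/2$.

A transition reveals one number and, in general, does not determine $\zeta_t$. Even $\nu$ may be unidentifiable. Nevertheless, if $\zeta$ has a density at most $M$, Theorem 1 bounds the expected stability index by

$$Cn^{-1/(2k+2)}\log n.$$

Suppose only that $k-1$ of the coordinates have such a density, while the last one depends on them in an arbitrary unknown way. Then $c=1$, and the bound becomes

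$$Cn^{-1/(3k+2)}\log n.$$

**Example 2.** (*Two actions.*) For the uniform index $\sup_x\Delta(x)$, the lower bound does not need a large action set. Keep the notation and hypotheses of Theorem 2.

Take $\mathfrak X=[0,1]\cup\bigcup_jA_j$, with the usual distance on $[0,1]$ and distance 1 between all other pairs of distinct points. Let the actions be 0 and 1. The reward is $x$ on $[0,1]$ and zero elsewhere. Every state in $[0,1]$ moves to 0. From $x\in A_j$, action 1 leads to $\Xi(\varphi_x(\zeta),\eta)$, and action 0 leads to $\Xi(3\varepsilon_j/4,\eta)$. Assumption 1 holds with $L_0=L_1=1$.

Under $\nu_\theta$, the wrong action at $x\in A_j$ costs

$$\frac\alpha6\,\Big|\mu_\theta(x)-\frac34\varepsilon_j\Big|.$$

Given $\hat f$, let $\hat a$ be the first state of $A_j$, in a fixed order, at which $\hat f=1$. If there is none, choose $\hat a$ arbitrarily.

Suppose that $\Delta(x)<\alpha\varepsilon_j/48$ for all $x\in A_j$. Then (3.19) forces $\hat f(\theta)=1$. Hence $\hat f(\hat a)=1$, which forces $\mu_\theta(\hat a)>5\varepsilon_j/8$, and so $\kappa>1/2$.

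Each experiment here either is an experiment of Theorem 2 or has a known law. So (3.20) applies to every procedure with at most $2^j$ steps, and the event $\kappa>1/2$ has probability at most $1/2$. Therefore, for $2^{j-1}<n\le2^j$,

$$\sup_{\nu\in\mathcal N_c}\mathbb E\sup_x\Delta(x)\ge\frac{\alpha\varepsilon_j}{96}=\alpha\,n^{-\gamma-o(1)}.$$

Thus, for $k\ge4$, the exponent (3.1) is also exact for the uniform index among processes with two actions.

## References

[1] O. Hernández-Lerma, *Adaptive Markov Control Processes*, Springer-Verlag, New York, 1989.

[2] E. I. Gordienko and J. A. Minjárez-Sosa, *Adaptive control for discrete-time Markov processes with unbounded costs: Discounted criterion*, Kybernetika **34** (1998), 217–234.

[3] E. Gordienko, E. Lemus-Rodríguez, and R. Montes-de-Oca, *Discounted cost optimality problem: Stability with respect to weak metrics*, Math. Methods Oper. Res. **68** (2008), 77–96.

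[4] E. Gordienko and J. Ruiz de Chávez, *Stability estimation of some Markov controlled processes*, Open Math. **20** (2022), DOI: 10.1515/math-2022-0514.

[5] Y. Zhou, Y. Song, and S. Yüksel, *Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs*, arXiv:2410.14116.

[6] J. Wan, S. R. Sinclair, D. Shah, and M. J. Wainwright, *Exploiting exogenous structure for sample-efficient reinforcement learning*, arXiv:2409.14557.

[7] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang, *Is a good representation sufficient for sample efficient reinforcement learning?*, Proc. ICLR, 2020.

[8] T. Lattimore, Cs. Szepesvári, and G. Weisz, *Learning with good feature representations in bandits and in RL with a generative model*, Proc. ICML, 2020.

[9] L. Croissant, *Linear bandits beyond inner product spaces, the case of bandit optimal transport*, arXiv:2502.07397.

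[10] A. Ayoub, Z. Jia, Cs. Szepesvári, M. Wang, and L. F. Yang, *Model-based reinforcement learning with value-targeted regression*, Proc. ICML, 2020.

[11] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D.-S. Shiu, *Optimal order simple regret for Gaussian process bandits*, Proc. NeurIPS, 2021.

[12] J. Whitehouse, Z. S. Wu, and A. Ramdas, *On the sublinear regret of GP-UCB*, arXiv:2307.07539.

[13] I. Tamo, M. Ye, and A. Barg, *Optimal repair of Reed–Solomon codes: Achieving the cut-set bound*, Proc. FOCS, 2017.

[14] A. M. Davie, *The approximation problem for Banach spaces*, Bull. London Math. Soc. **5** (1973), 261–266.

[15] J. Bourgain, *A remark on the behaviour of $L^p$-multipliers and the range of operators acting on $L^p$-spaces*, Israel J. Math. **79** (1992), 193–206.

[16] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer-Verlag, New York, 1996.

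[17] A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in functional spaces*, Amer. Math. Soc. Transl. (2) **17** (1961), 277–364.

[18] I. Newman, *Private vs. common random bits in communication complexity*, Inform. Process. Lett. **39** (1991), 67–71.

[19] T. Lattimore and Cs. Szepesvári, *Bandit Algorithms*, Cambridge University Press, Cambridge, 2020.
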